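\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\sN}{\mathscr N}
\newcommand{\fd}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds for the overall error in the training\\ of deep neural networks with\\ a prescribed architecture}
\author{Claude}
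\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Welti bound the squared overall error of a trained rectified network by its squared uniform approximation error $a^2$, an optimisation error, and a generalisation error of order $M^{-1/2}$ in the sample size $M$. Since the quadratic loss often permits the order $M^{-1}$, one may suspect that the last term comes from the proof. We show that, for sufficiently deep networks, no training algorithm can avoid it. Consider width $W\ge1000$, input dimension $2\le d\le W$, depth $L\ge C\ln(WM)$, a parameter bound $B\ge4W$, and $a\le1/10$. Every algorithm which returns such a network has worst-case root mean square error at least $a+10^{-7}\min\{1,LW\sqrt{\ln(W)/M}\}$. If $B$ is at most polynomial in $W$, the second summand is optimal up to a constant factor. After squaring, this matches the generalisation estimate of Jentzen and Welti in the sample size, the depth, and the width, including the logarithm. The lower bound persists if the returned network may have unbounded parameters, one more layer, and width $4W/3$. With width $2W$, in contrast, the squared error $a^2+O(L^2W^2\ln(B)/M)$ is attainable.
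\end{abstract}

\begin{center}
overall error, lower bound, oracle inequality,\\ proper learning, linear regions, bit extraction
\end{center}

\tableofcontents

\section{Introduction}

Error estimates for the training of deep neural networks (DNNs) are usually assembled from separate estimates for approximation, generalisation, and optimisation. Even when one of these ingredients is sharp, it need not be sharp as a contribution to the overall error. For instance, the largest deviation of the empirical risk from the true risk decays like the inverse square root of the sample size. Yet least squares estimators over bounded convex classes of finite dimension have an excess risk which decays like the inverse of the sample size. To know how far an overall error estimate can be improved, one therefore needs lower bounds for the overall error itself.

In this article we prove such a lower bound for the estimate of Jentzen \& Welti~\cite{JW}. To describe their result, let $(X,Y)$ take values in $[0,1]^d\times[0,1]$, let $\cE$ satisfy $\cE(X)=\E[Y|X]$, and consider rectified DNNs with width $W\ge d$, depth $L$, parameters in $[-B,B]$ for some $B\ge1$, and output clipped to $[0,1]$. Suppose that one of these DNNs is uniformly within distance $a$ of $\cE$. An optimisation method is started from $K$ independent uniformly distributed parameter vectors. Among these vectors and the recorded iterates with parameters in $[-B,B]$, one selects the DNN $\Phi$ with the least empirical risk on $M$ samples. Proposition~6.1, Corollary~4.15, and Corollary~5.8 in~\cite{JW} give
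\begin{equation}\label{eq:JW}
\begin{split}
\E\Bigl[\int|\Phi-\cE|^2\ud\mathbb P_X\Bigr]
\le a^2&+\frac{18L(W+1)\sqrt{\ln(4M^{1/L}(W+1)B)}}{\sqrt M}\\
&+\frac{4L(W+1)^LB^L}{K^{1/(L(W+1)^2)}}.
\end{split}
\end{equation}
A version with a coarser second summand is \cite[Proposition~6.3]{JW}. Taking square roots leads to the order $M^{-1/4}$ in \cite[Theorem~1.1]{JW}. The last summand in~\eqref{eq:JW} can be removed by spending more computation. Our question is whether a better proof, or a better algorithm, can reduce the second one. Theorem~\ref{thm:intro} answers it for DNNs whose depth is at least a constant multiple of $\ln(WM)$ and whose parameter bound lies between $4W$ and a power of $W$.

\begin{theorem}\label{thm:intro}
There exists $C\in[1,\infty)$ such that the following holds. Let $d,W,L,M\in\N$, $B\in[4W,\infty)$, $a\in[0,\frac1{10}]$ satisfy
\[
2\le d\le W,\qquad W\ge1000,\qquad L\ge C\ln(WM).
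\]
For $w\in\N$, $l\in\{2,3,\dots\}$, $b\in[1,\infty]$ let $\cN(w,l,b)$ be the set of all functions
\begin{equation}\label{eq:DNN}
[0,1]^d\ni x\mapsto(\clip\circ A_l\circ\mathfrak r\circ A_{l-1}\circ\dots\circ\mathfrak r\circ A_1)(x),
\end{equation}
where $A_1\colon\R^d\to\R^w$, $A_2,\dots,A_{l-1}\colon\R^w\to\R^w$, $A_l\colon\R^w\to\R$ are affine maps whose coefficients have modulus at most $b$, where $\mathfrak r$ takes positive parts componentwise, and where $\clip(z)=\max\{0,\min\{z,1\}\}$. Let $\mathcal P$ be the set of all laws $P$ of pairs $(X,Y)$ in $[0,1]^d\times[0,1]$ which have a regression function $\cE_P\colon[0,1]^d\to[0,1]$ with
\[
\inf_{g\in\cN(W,L,B)}\ \sup_{x\in[0,1]^d}|g(x)-\cE_P(x)|\le a.
\]
Let
\[
\Err(w,l,b)=\inf_\Phi\sup_{P\in\mathcal P}\Bigl(\E\Bigl[\int|\Phi-\cE_P|^2\ud P_X\Bigr]\Bigr)^{1/2},
\]
where the infimum runs over all algorithms which map $M$ independent samples from $P$ and an independent random seed measurably to the parameters of a function $\Phi\in\cN(w,l,b)$. Then
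\begin{enumerate}[(i)]
\item it holds that
\[
\Err(W,L,B)\ge\Err(\lfloor4W/3\rfloor,L+1,\infty)\ge a+10^{-7}\min\Bigl\{1,\frac{LW\sqrt{\ln W}}{\sqrt M}\Bigr\},
\]
\item it holds that
\[
\Err(W,L,B)\le a+\frac{CLW\sqrt{\ln B}}{\sqrt M},
\]
and
\item it holds that
\[
[\Err(2W,L+1,\infty)]^2\le a^2+\frac{CL^2W^2\ln B}{M}.
\]
\end{enumerate}
\end{theorem}

\noindent
Item (i) is our main contribution and follows from Theorem~\ref{thm:main}. Items (ii) and (iii) are obtained by known methods and are included to show what (i) means.

To interpret the theorem, suppose that $B$ is bounded by a fixed power of $W$ and that $\gamma=LW\sqrt{\ln(W)/M}\le1$. By (i) and (ii), the least possible squared error exceeds $a^2$ by a quantity of exact order
\begin{equation}\label{eq:order}
a\gamma+\gamma^2.
\end{equation}
For $a=\frac1{10}$ this is the order of the second summand in~\eqref{eq:JW}. That summand can thus be reduced by at most a constant factor, whatever algorithm is applied to the $M$ samples. The one improvement which remains is the factor $a$ in~\eqref{eq:order}. It turns the order $M^{-1/4}$ for the root mean square error into $M^{-1/2}$, also for the algorithm of~\cite{JW} (cf.\ Corollary~\ref{cor:SGD}). By (iii), the term $a\gamma$ disappears once the returned DNN may be twice as wide and one layer deeper. It is therefore caused by the prescribed architecture, and an argument which applies to all estimators cannot detect it.

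The proof rests on a difference between one and two dimensions. A layer of width $W$ can multiply the number of oscillations in one direction by about $W$, but it can multiply the number of linear regions in the plane only by about $W^2/2$. Hence there is a square wave $s$ such that a DNN can reproduce $s(x_1)$ or $s(x_2)$, but can follow both at once only on an exponentially small part of the domain. A small fraction of the layers suffices to choose between the two waves independently on each of order $L^2W^2\ln W$ strips. Our target functions contain both waves with almost equal amplitudes. On every strip the algorithm has to guess which amplitude is larger, and it cannot hedge by taking an average.

We next discuss earlier work. The analysis in~\cite{JW} builds on Beck, Jentzen, \& Kuckuck~\cite{BJK}. Jentzen \& Riekert~\cite{JR} improve its approximation term, and Cheridito, Jentzen, \& Rossmannek~\cite{CJR} show that training can fail if there are too few initialisations. Remainders of order $M^{-1}$, up to logarithms, are well known when the approximation error carries a factor larger than one (cf.~\cite{GKKW,SH,OB}). They yield optimal rates over smoothness classes (cf.\ Ou \& B\"olcskei~\cite{OB} and Nagler~\cite{Nag}). Such results, together with the capacity bounds in~\cite{BHLM,OB}, describe the overall error up to a factor and thus do not see the term $a\gamma$.

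That non-convexity can force the order $M^{-1/2}$ goes back to Lee, Bartlett, \& Williamson~\cite{LBW}. Lecu\'e \& Mendelson~\cite{LM} bound the excess risk of empirical risk minimisation from below in terms of the set of best approximations. Juditsky, Rigollet, \& Tsybakov~\cite{JRT} prove a lower bound of order $\sqrt{\ln(N)/M}$ for selection from a specially constructed family of $N$ functions. These are the closest predecessors of (i). They do not give its dependence on the architecture. In particular, it is not enough to embed a hard finite family into the DNNs, since the algorithm may return any other DNN. We are not aware of an earlier lower bound of order $M^{-1/2}$ for the squared overall error of DNNs with the sharp dependence on depth and width.

The result has limits. It does not cover $d=1$, depths below $C\ln(WM)$, or $B<4W$ on the unit cube; Remark~\ref{rem:B} treats $B=1$ on a larger domain. Our target functions are Lipschitz continuous, but their Lipschitz constants are exponential in $L$. So the lower bound concerns~\eqref{eq:JW} and \cite[Proposition~6.3]{JW}, and is not a rate over a fixed Lipschitz ball. We make no claim about the sharpness of the optimisation term.

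Section~\ref{sec:DNN} fixes the notation and collects elementary facts. Section~\ref{sec:approx} shows which oscillations a DNN can and cannot follow. Section~\ref{sec:gen} contains the estimate behind the upper bound (ii), and Section~\ref{sec:overall} derives the bounds for the overall error.

\section{Basic facts on rectified DNNs}\label{sec:DNN}

The material in this section is standard. Lemma~\ref{lem:net} is the discretisation used in~\cite{JW}. Lemma~\ref{lem:regions} is the planar case of the usual bound for linear regions (cf., e.g., Raghu et al.~\cite{Rag}). Lemma~\ref{lem:rescale} is a rescaling along paths as in Neyshabur, Tomioka, \& Srebro~\cite{NTS}. The compositions of sawtooth functions in Lemma~\ref{lem:saw} are those of Mont\'ufar et al.~\cite{Mon} and Telgarsky~\cite{Tel}.

\subsection{Clipped DNNs}

We keep the notation $\cN(w,l,b)$ and the notion of an algorithm from Theorem~\ref{thm:intro}. We write $z_+=\max\{z,0\}$, and $|A|$ for the Lebesgue measure of a set $A$. The function~\eqref{eq:DNN} with $w=W$, $l=L$, and parameter vector $\theta\in\R^\fd$ is denoted by $\sN_\theta$. If $d\le W$, then $\fd\le L(W+1)^2$. By padding with zeros and using $\clip(z_+)=\clip(z)$, every algorithm with values in $\cN(W,L,B)$ can be regarded as one with values in $\cN(w,L+1,\infty)$ for any $w\ge W$.

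\begin{lemma}\label{lem:net}
Let $d,W,L,M\in\N$, $B\in[1,\infty)$ satisfy $d\le W$ and $L\ge2$, and let
\begin{equation}\label{eq:H}
H=L^2(W+1)^2\ln\bigl(2M^{1/L}(W+1)B\bigr).
\end{equation}
Then there exists a set $\mathcal C\subseteq[-B,B]^\fd$ with at most $e^H$ elements such that for every $\theta\in[-B,B]^\fd$ there exists $\vartheta\in\mathcal C$ with $\sup_{x\in[0,1]^d}|\sN_\theta(x)-\sN_\vartheta(x)|\le1/M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \cite[Corollary~2.37]{BJK}, as quoted in the proof of \cite[Corollary~4.15]{JW}, all $\theta,\vartheta\in[-B,B]^\fd$ satisfy
\[
\sup\nolimits_{x\in[0,1]^d}|\sN_\theta(x)-\sN_\vartheta(x)|\le L(W+1)^LB^{L-1}\|\theta-\vartheta\|_\infty.
\]
Divide $[-B,B]$ into $\lceil ML(W+1)^LB^L\rceil\le M(2(W+1)B)^L$ intervals of equal length. The vectors whose coordinates are midpoints of these intervals form a set $\mathcal C$ with both properties.
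\end{proof}

\begin{lemma}\label{lem:regions}
Let $d=2$, $w,L\in\N$, $g\in\cN(w,L+1,\infty)$, and let $R\subseteq[0,1]^2$ be a rectangle. Then $R$ is, up to a null set, the disjoint union of at most $((w+1)^2/2)^L$ open convex sets on each of which $g$ is the composition of $\clip$ with an affine function.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
Suppose that the inputs of the $w$ neurons of a hidden layer are affine on an open convex set. The non-constant ones vanish on at most $w$ lines. These lines cut the set into at most $1+w(w+1)/2\le(w+1)^2/2$ open convex pieces, and on each piece the inputs of the next layer are affine. The claim follows by induction over the $L$ hidden layers.
\end{proof}

\subsection{Circuits and sawtooth functions}

\begin{definition}[Circuit]
A circuit is a layered network without biases. Each hidden neuron computes the positive part of a linear combination of the neurons in the preceding layer, and the output is a linear combination of the neurons in the last hidden layer. Its depth is the number of hidden layers plus one.
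\end{definition}

Our circuits have the inputs $(1,x_1,x_2)$ or $(1,x_1)$. Such a circuit becomes a DNN when the weights leaving the input $1$ are read as the biases of the first layer.

\begin{lemma}\label{lem:rescale}
Let $B\in(0,\infty)$ and consider a circuit of depth $L$ in which the product of the weights along every path from an input to the output has modulus at most $B^L$. Then the same function is computed by a circuit with the same layer sizes whose weights have modulus at most $B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
For a neuron $v$ in layer $j$ let $\pi(v)$ be $B^{-j}$ times the largest modulus of a product of weights along a path from an input to $v$, with $\pi=1$ on the inputs. The weight $w_{uv}$ of an edge from $u$ to $v$ satisfies $|w_{uv}|\pi(u)\le B\pi(v)$. By induction, neurons with $\pi(v)=0$ vanish identically, and we set all weights adjacent to them to zero. For every other hidden neuron $v$ replace $w_{uv}$ by $w_{uv}\pi(u)/\pi(v)$. By positive homogeneity this divides the value of $v$ by $\pi(v)$. For the output $v$ replace $w_{uv}$ by $w_{uv}\pi(u)$. The output is then unchanged. Since $\pi\le1$ at the output, all new weights have modulus at most $B$.
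\end{proof}

\begin{definition}[Sawtooth function and square wave]
For $n\in\N$, $z\in\R$ let $T_n(z)=\min_{k\in\Z}|nz-2k|\in[0,1]$. Let $s_n(z)=1$ if $T_n(z)\ge\frac12$, and $s_n(z)=-1$ otherwise.
\end{definition}

\begin{lemma}\label{lem:saw}
Let $n,m\in\N$, $\delta\in(0,\frac12)$. Then
\begin{enumerate}[(i)]
\item it holds that $T_n\circ T_m=T_{nm}$,
\item every function $\psi\colon[0,1]\to[0,1]$ with $\psi(0)=0$ which is affine on each interval $[\frac kn,\frac{k+1}n]$, in particular $T_n|_{[0,1]}$, is a linear combination of the $n$ functions $z\mapsto(z-\frac kn)_+$, $k\in\{0,\dots,n-1\}$, with coefficients of modulus at most $2n$, and
\item it holds that $\int_0^1s_n=0$, that $|\int_Js_n|\le1/n$ for every bounded interval $J$, and that $|\{z\in[0,1]\colon|T_n(z)-\frac12|<\delta\}|=2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:saw}]
Item (i) follows from $T_m(z)\in\pm mz+2\Z$. The coefficients in (ii) are the first slope of $\psi$ and the differences of its consecutive slopes, and all slopes lie in $[-n,n]$. For (iii), note that $T_n$ maps each interval $[\frac kn,\frac{k+1}n]$ affinely onto $[0,1]$ and that $s_n$ alternates in sign on consecutive intervals of length $1/n$.
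\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

This section contains the two halves of the geometric argument. Proposition~\ref{prop:switch} constructs DNNs which follow a freely chosen one of two fast square waves on each of many strips. Proposition~\ref{prop:two} shows that no DNN of comparable size does noticeably better by following both.

The choices are stored by the circuit in Lemma~\ref{lem:table}. It uses the bit extraction technique of Bartlett, Maiorov, \& Meir~\cite{BMM} in the blockwise form of Bartlett et al.~\cite{BHLM}. Related constructions for fully connected DNNs appear in Shen, Yang, \& Zhang~\cite{SYZ} and in~\cite{OB}. We give a proof because we need to control the products of the weights along paths.

\subsection{DNNs which choose between two oscillations}

\begin{lemma}\label{lem:table}
Let $m,n\in\N$ with $n\ge2$, let $h=\lfloor\log_2n\rfloor$, $V=m^2n^2h$, $\delta\in(0,\frac12)$, and $\beta=(\beta_0,\dots,\beta_{V-1})\in\{0,1\}^V$. Then there exist $13m$ hidden layers of a circuit with inputs $(1,x_1)$, each with at most $3n+7$ neurons, such that
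\begin{enumerate}[(i)]
\item every layer contains a neuron which copies the input $1$,
\item one neuron of the last layer has the value $\beta_i$ whenever $i\in\{0,\dots,V-1\}$ and $Vx_1\in[i,i+1-\delta]$, and
\item all weights have modulus at most $4V/\delta$, and every path contains at most $19$ weights of modulus larger than $4n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $Q=mh$, $\nu=2^h\le n$, and $t=Vx_1$, and assume that $t\in[i,i+1-\delta]$. Write
\[
i=(\rho n+\kappa)Q+q\qquad\text{with integers}\quad 0\le\rho<mn,\quad0\le\kappa<n,\quad0\le q<Q.
\]
Seven neurons of each layer serve as registers, which we name and order as $1,t,\rho,\kappa,q,z,\lambda$. The first layer sets the first two registers to $1$ and $Vx_1$ and the others to zero. Unless stated otherwise, a register is copied to the next layer with weight one. All register values below are non-negative, so taking positive parts does not affect them. The remaining neurons, at most $3n$ per layer, are called auxiliary.

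First, we compute $\rho$, $\kappa$, and $q$. Let $\chi(y)=\delta^{-1}[(y+\delta)_+-y_+]$. For every integer $r$ we have $\chi(t-r)=\one_{\{i\ge r\}}$, and hence
\begin{gather*}
\rho=\sum_{r=1}^{mn-1}\chi(t-rnQ),\qquad\kappa=\sum_{r=1}^{n-1}\chi(t-\rho nQ-rQ),\\
q=\sum_{r=1}^{Q-1}\chi(t-\rho nQ-\kappa Q-r).
\end{gather*}
Each sum has at most $mn$ terms. A layer with $2n$ auxiliary neurons evaluates $n$ terms, and the next layer adds them to the relevant register. Computing the three sums one after another takes at most $6m$ layers.

Second, we load a number which encodes the $Q$ bits belonging to $(\rho,\kappa)$. For each possible pair $(\rho,\kappa)$ and for $j\in\{0,\dots,m-1\}$ set
\[
\alpha_j=\sum_{r=0}^{h-1}2^r\beta_{(\rho n+\kappa)Q+jh+r},\qquad z_m=0,\qquad z_j=\frac{2\alpha_j+z_{j+1}}{2\nu},
\]
and let $Z(\rho,\kappa)=z_0$. Then
\begin{equation}\label{eq:digits}
z_j\in\Bigl[\frac{2\alpha_j}{2\nu},\frac{2\alpha_j+1}{2\nu}\Bigr]\subseteq[0,1]\qquad\text{and}\qquad T_{2\nu}(z_j)=z_{j+1}.
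\end{equation}
Let $G(k,y)=(k+y)_+-2k_++(k-y)_+$. For $k\in\Z$, $y\in[0,1]$ we have $G(k,y)=y\one_{\{k=0\}}$. For each $j\in\{0,\dots,m-1\}$ we use three layers. The first contains the $n+2$ auxiliary neurons $(\rho-r)_+$, $r\in\{jn-1,\dots,jn+n\}$. The numbers
\[
y_k=\sum_{r=jn}^{jn+n-1}Z(r,k)\,G(\rho-r,1)\in[0,1],\qquad k\in\{0,\dots,n-1\},
\]
are linear combinations of these neurons with coefficients of modulus at most $4$. The second layer contains the $3n$ neurons which make up $G(\kappa-k,y_k)$, $k\in\{0,\dots,n-1\}$. The third layer adds $\sum_kG(\kappa-k,y_k)$ to the register $z$. This sum equals $Z(\rho,\kappa)$ if $jn\le\rho<jn+n$ and vanishes otherwise. After $3m$ layers the register $z$ thus holds $z_0$.

Third, we read bit number $q$. For $r\in\{0,\dots,h-1\}$ let $\psi_r\colon[0,1]\to[0,1]$ be equal to the binary digit of $\alpha$ at position $r$ on $[\frac{2\alpha}{2\nu},\frac{2\alpha+1}{2\nu}]$ for every $\alpha\in\{0,\dots,\nu-1\}$, let $\psi_r(1)=0$, and interpolate linearly in between. For each $j\in\{0,\dots,m-1\}$ we again use three layers, starting with $z_j$ in the register $z$. The first contains the $2\nu$ auxiliary neurons $(z_j-\frac k{2\nu})_+$, $k\in\{0,\dots,2\nu-1\}$. By Lemma~\ref{lem:saw}, the numbers $T_{2\nu}(z_j)$ and $\psi_r(z_j)$ are linear combinations of them with coefficients of modulus at most $4\nu\le4n$. The second layer overwrites the register $z$ by $T_{2\nu}(z_j)=z_{j+1}$ and contains the $3h$ neurons which make up $G(q-jh-r,\psi_r(z_j))$, $r\in\{0,\dots,h-1\}$. The third layer adds these $h$ numbers to the register $\lambda$. Only the term with $q=jh+r$ can be non-zero, and by~\eqref{eq:digits} it equals $\beta_i$.

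We have used at most $1+6m+3m+3m\le13m$ layers, and we fill up with layers which copy the registers. This proves (i) and (ii). All weights above have modulus at most $4V/\delta$. After its first edge, a path consists of the following parts, the last of which may be incomplete: edges of weight one along a register; passages from $z$ back to $z$, whose weights have modulus at most $4n$; and passages from a register to a later register, which have at most three edges. There are at most six passages of the last kind. Hence at most $1+6\cdot3=19$ weights on a path exceed $4n$ in modulus, which is (iii).
\end{proof}

\begin{lemma}\label{lem:numbers}
There exists $C_0\in[1000,\infty)$ such that the following holds. Let $W,L,M\in\N$ satisfy $W\ge1000$ and $L\ge C_0\ln(WM)$, and let
\begin{equation}\label{eq:parameters}
\begin{gathered}
n=\lfloor W/8\rfloor,\qquad m=\lfloor L/1000\rfloor,\qquad V=m^2n^2\lfloor\log_2n\rfloor,\\
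F=n^{13m}(W-1)^{L-13m-3},\qquad\delta=10^{-5}/M.
\end{gathered}
\end{equation}
Then
\begin{equation}\label{eq:numbers}
V\ge10^{-10}L^2W^2\ln W,\qquad\Bigl(\frac{4V}\delta\Bigr)^{20}\le2^L,\qquad\frac VF\Bigl(\frac{4W/3+1}{\sqrt2}\Bigr)^L\le\delta.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:numbers}]
The first inequality follows from $m\ge L/2000$, $n\ge W/16$, and $\lfloor\log_2n\rfloor\ge\log_2(W/32)\ge\frac12\ln W$. Moreover, $F\ge16^{-0.013L}(W-1)^LW^{-3}$, so that
\[
\frac1F\Bigl(\frac{4W/3+1}{\sqrt2}\Bigr)^L\le W^3\Bigl(16^{0.013}\,\frac{4W/3+1}{\sqrt2\,(W-1)}\Bigr)^L\le W^3(1.037\cdot0.945)^L\le W^3\,0.98^L.
\]
Since $V\le L^2W^3$, the other two inequalities hold as soon as
\[
20\ln(4\cdot10^5L^2W^3M)\le L\ln2\qquad\text{and}\qquad\ln(10^5L^2W^6M)\le L\ln(1/0.98).
\]
Both left hand sides are bounded by a universal multiple of $\ln L+\ln(WM)\le\ln L+L/C_0$. As $L\ge C_0$, a sufficiently large $C_0$ ensures both conditions.
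\end{proof}

\begin{proposition}\label{prop:switch}
Assume the setting of Lemma~\ref{lem:numbers} and let $d\ge2$. Then there exist a Borel set $U\subseteq[0,1]^d$ with $|U|\ge1-5\delta$ and Lipschitz continuous functions $S_\beta\colon[0,1]^d\to[-1,1]$, $\beta\in\{0,1\}^V$, such that
\begin{enumerate}[(i)]
\item it holds for all $\beta$, all $i\in\{0,\dots,V-1\}$, and all $x\in U$ with $Vx_1\in[i,i+1)$ that $S_\beta(x)=s_F(x_{1+\beta_i})$ and
\item it holds for all $\beta$ and all $A\in[0,\frac12]$ that $\frac12+AS_\beta\in\cN(W,L,4W)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Let $U$ be the set of all $x\in[0,1]^d$ with $Vx_1\in\bigcup_{i=0}^{V-1}[i,i+1-\delta]$ and $|T_F(x_k)-\frac12|\ge\delta$ for $k\in\{1,2\}$. Lemma~\ref{lem:saw} shows that $|U|\ge1-5\delta$. Let $D=13m$. We build a circuit of depth $L$ with inputs $(1,x_1,x_2)$ in which every hidden layer contains a copy of the input $1$, and we describe its values for $x\in U$ with $Vx_1\in[i,i+1)$.

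Layers $1,\dots,D$ contain the layers from Lemma~\ref{lem:table}, which produce $\lambda=\beta_i$. In parallel, two groups of $n$ neurons per layer apply $T_n$ repeatedly to $x_1$ and to $x_2$ (cf.\ Lemma~\ref{lem:saw}). This requires at most $5n+7\le W$ neurons per layer. The numbers $y_k=T_{n^D}(x_k)\in[0,1]$, $k\in\{1,2\}$, are linear combinations of the neurons in layer $D$.

Layer $D+1$ contains $(y_1-\lambda)_+$ and $(y_2-1+\lambda)_+$, whose sum is $y_{1+\beta_i}$. Each of the $L-D-3$ layers $D+2,\dots,L-2$ applies $T_{W-1}$, using $W-1$ neurons besides the constant one. A linear combination $y$ of the neurons in layer $L-2$ is therefore equal to $T_F(x_{1+\beta_i})$. Layer $L-1$ contains the two positive parts in
\[
S_\beta(x):=\delta^{-1}\bigl[(y-\tfrac12+\delta)_+-(y-\tfrac12-\delta)_+\bigr]-1,
\]
and the output is $\frac12+AS_\beta(x)$. We use this formula, with the value of $y$ computed by the circuit, to define $S_\beta$ on all of $[0,1]^d$. It is Lipschitz continuous, lies in $[-1,1]$ for every real $y$, and satisfies (i).

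Apart from the weights from Lemma~\ref{lem:table} and those entering the output, all weights have modulus at most $2W$. The weights entering the output have modulus at most $1/\delta$. So the product along any path has modulus at most $(4V/\delta)^{20}(2W)^L\le(4W)^L$ by~\eqref{eq:numbers}. Since the output lies in $[0,1]$, clipping does not change it. Lemma~\ref{lem:rescale} now gives (ii).
\end{proof}

\subsection{Lower bounds for sums of two oscillations}

The next lemma says that a clipped affine function on a convex set of area much larger than $F^{-2}$ is almost orthogonal to at least one of the two waves. The shape of the set is arbitrary, which matters because linear regions can be very thin.

\begin{lemma}\label{lem:convex}
Let $F\in\N$, let $K\subseteq\R^2$ be non-empty, bounded, open, and convex, and let $u\colon K\to[-\frac12,\frac12]$ be a continuous function for which $\{u>r\}$ and $\{u<-r\}$ are convex for every $r>0$. Then there exists $k\in\{1,2\}$ such that
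\[
\Bigl|\int_Ku(x)\,s_F(x_k)\ud x\Bigr|\le\frac{\sqrt{2|K|}}F.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $k\in\{1,2\}$ let $h_k$ be the supremum over $t$ of the length of the chord $\{x\in K\colon x_k=t\}$. For $k=1$ this length is a concave function of $t$ on the projection of $K$ to the first axis, which is an interval of length at least $h_2$. Hence $|K|\ge h_1h_2/2$, and we can choose $k$ with $h_k\le\sqrt{2|K|}$.

Let $K'\subseteq K$ be open and convex, and let $\varphi(t)\le h_k$ be the length of $\{x\in K'\colon x_k=t\}$. By concavity the sets $\{\varphi>r\}$, $r>0$, are intervals. Fubini's theorem and Lemma~\ref{lem:saw} thus imply that
\[
\Bigl|\int_{K'}s_F(x_k)\ud x\Bigr|=\Bigl|\int_0^{h_k}\int_{\{\varphi>r\}}s_F(t)\ud t\ud r\Bigr|\le\frac{h_k}F.
\]
The claim follows by applying this to the sets in $u=\int_0^{1/2}(\one_{\{u>r\}}-\one_{\{u<-r\}})\ud r$.
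\end{proof}

\begin{proposition}\label{prop:two}
Let $d\ge2$, $w,L,F\in\N$, $g\in\cN(w,L+1,\infty)$, $\zeta=F^{-1}((w+1)/\sqrt2)^L$, let $a,\varepsilon\ge0$ satisfy $a+\varepsilon\le\frac14$, let $I\subseteq[0,1]$ be an interval, and for $j\in\{1,2\}$ let
\begin{equation}\label{eq:loss}
\ell_I(g,j)=\int_{I\times[0,1]^{d-1}}\bigl|g(x)-\tfrac12-as_F(x_1)-as_F(x_2)-\varepsilon s_F(x_j)\bigr|^2\ud x.
\end{equation}
Then
\begin{enumerate}[(i)]
\item it holds for $j\in\{1,2\}$ that $\ell_I(g,j)\ge a^2|I|-\zeta$ and
\item it holds that $\ell_I(g,1)+\ell_I(g,2)\ge(a^2+(a+\varepsilon)^2)|I|-2\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Fixing $x_3,\dots,x_d$ only changes the biases of the first layer. By Fubini's theorem we may therefore assume that $d=2$. Let $u=g-\frac12$ and $\sigma_k(x)=s_F(x_k)$. Decompose $I\times[0,1]$ into at most $N=((w+1)^2/2)^L$ convex sets $K$ as in Lemma~\ref{lem:regions}. On each of them $u$ is a non-decreasing function of an affine function, so Lemma~\ref{lem:convex} provides an index $k(K)\in\{1,2\}$. Let $\mu_k$ be the total area of the sets with $k(K)=k$. Then $\mu_1+\mu_2=|I|$.

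Let $a_1,a_2\in[0,\frac14]$. Since $\sigma_k^2=1$, we have for $k\in\{1,2\}$ that
\[
(u-a_1\sigma_1-a_2\sigma_2)^2=(u-a_{3-k}\sigma_{3-k})^2+a_k^2-2a_ku\sigma_k+2a_1a_2\sigma_1\sigma_2.
\]
We use this on $K$ with $k=k(K)$, discard the first term on the right, integrate, and sum over $K$. The last term does not depend on $k$ and has integral zero over $I\times[0,1]$, because $\int_0^1s_F=0$. Lemma~\ref{lem:convex} and the Cauchy--Schwarz inequality $\sum_K\sqrt{|K|}\le\sqrt N$ hence give
\begin{align*}
\int_{I\times[0,1]}(u-a_1\sigma_1-a_2\sigma_2)^2\ud x
&\ge a_1^2\mu_1+a_2^2\mu_2-\frac12\sum_K\frac{\sqrt{2|K|}}F\\
&\ge a_1^2\mu_1+a_2^2\mu_2-\zeta.
\end{align*}
The numbers $\mu_1,\mu_2$ do not depend on $a_1,a_2$. The choices $(a_1,a_2)=(a+\varepsilon,a)$ and $(a_1,a_2)=(a,a+\varepsilon)$ yield (i), and their sum yields (ii).
\end{proof}

\section{Analysis of the generalisation error}\label{sec:gen}

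For the upper bound we use that the variance of the excess loss is controlled by its mean. This argument is classical (cf., e.g., Gy\"orfi et al.~\cite[Chapter~11]{GKKW} and Schmidt-Hieber~\cite{SH}). We record it in a form in which the approximation error has the factor one. No independence between the selected parameter and the samples is required.

\begin{proposition}\label{prop:upper}
Assume the setting of Lemma~\ref{lem:net}, let $(X_j,Y_j)$, $j\in\{1,\dots,M\}$, be i.i.d.\ random variables in $[0,1]^d\times[0,1]$ with regression function $\cE\colon[0,1]^d\to[0,1]$, let $\|\cdot\|$ be the norm of $L^2(\mathbb P_{X_1})$, and let $\cR(\theta)=\frac1M\sum_{j=1}^M|\sN_\theta(X_j)-Y_j|^2$. Let $\vartheta\in[-B,B]^\fd$, $\Delta\in[0,\infty)$, and let $\Theta$ be a random variable in $[-B,B]^\fd$ with $\E[\cR(\Theta)-\cR(\vartheta)]\le\Delta$. Then
\[
\bigl(\E[\|\sN_\Theta-\cE\|^2]\bigr)^{1/2}\le\|\sN_\vartheta-\cE\|+\sqrt\Delta+5\sqrt{H/M}.
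\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $r(\theta)=\|\sN_\theta-\cE\|^2$, $\varrho=(\E[r(\Theta)])^{1/2}$, $\tau=\sqrt{H/M}$,
\[
\xi_j(\theta)=|\sN_\theta(X_j)-Y_j|^2-|\cE(X_j)-Y_j|^2,\qquad\text{and}\qquad\bar\xi(\theta)=\frac1M\sum_{j=1}^M\xi_j(\theta).
\]
Then $|\xi_j(\theta)|\le1$, $\E[\xi_j(\theta)]=r(\theta)$, and $\E[\xi_j(\theta)^2]\le4r(\theta)$. Let $\lambda\in(0,\frac14]$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that $\E[e^{-\lambda\xi_j(\theta)}]\le e^{-\lambda(1-4\lambda)r(\theta)}$. Hence $Z(\theta)=(1-4\lambda)r(\theta)-\bar\xi(\theta)$ satisfies $\E[e^{\lambda MZ(\theta)}]\le1$. With $\mathcal C$ from Lemma~\ref{lem:net}, Jensen's inequality gives $\E[\max_{\theta\in\mathcal C}Z(\theta)]\le\tau^2/\lambda$. A uniform change of $\sN_\theta$ by at most $1/M$ changes each of $r(\theta)$ and $\bar\xi(\theta)$ by at most $2/M$. Thus $\E[Z(\Theta)]\le\tau^2/\lambda+4/M$. Together with $\E[\bar\xi(\Theta)]\le r(\vartheta)+\Delta$ this yields
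\[
\varrho^2\le A^2+4\lambda\varrho^2+\tau^2/\lambda,\qquad\text{where}\qquad A=(r(\vartheta)+\Delta+4/M)^{1/2}.
\]
If $\varrho\le2\tau$, the claim holds. Otherwise we choose $\lambda=\tau/(2\varrho)$ and obtain $\varrho^2\le A^2+4\tau\varrho$, so that $\varrho\le A+4\tau$. Finally, $H\ge4$ implies $A\le\sqrt{r(\vartheta)}+\sqrt\Delta+\tau$.
\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

In Subsection~\ref{sec:lower} we combine Propositions~\ref{prop:switch} and~\ref{prop:two} with Assouad's method (cf., e.g., Tsybakov~\cite[Chapter~2]{Tsy}) to obtain our main result, Theorem~\ref{thm:main}. Corollary~\ref{cor:oracle} translates it into a statement about estimates of the form~\eqref{eq:JW}. Subsection~\ref{sec:upper} contains the upper bounds and the proof of Theorem~\ref{thm:intro}.

\subsection{Lower bounds for arbitrary training algorithms}\label{sec:lower}

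\begin{theorem}\label{thm:main}
Let $C_0$ be as in Lemma~\ref{lem:numbers}, let $d,W,L,M\in\N$, $a\in[0,\frac1{10}]$ satisfy $d\ge2$, $W\ge1000$, and $L\ge C_0\ln(WM)$, let
\[
\Gamma=10^{-7}\min\bigl\{1,LW\sqrt{\ln(W)/M}\bigr\},
\]
and consider an algorithm which maps $M$ samples and an independent random seed to $\Phi\in\cN(\lfloor4W/3\rfloor,L+1,\infty)$. Then there exists a Lipschitz continuous function $\cE\colon[0,1]^d\to[\frac14,\frac34]$ such that
\begin{enumerate}[(i)]
\item there exists $g\in\cN(W,L,4W)$ with $\sup_{x\in[0,1]^d}|g(x)-\cE(x)|\le a$ and
\item if the samples are independent copies of $(X,Y)$, where $X$ is uniformly distributed on $[0,1]^d$ and $Y\in\{0,1\}$ satisfies $\E[Y|X]=\cE(X)$, then
\[
\E\Bigl[\int_{[0,1]^d}|\Phi(x)-\cE(x)|^2\ud x\Bigr]\ge(a+\Gamma)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$, $F$, $\delta$ be as in~\eqref{eq:parameters}, let $U$ and $S_\beta$ be as in Proposition~\ref{prop:switch}, let $I_i=[\frac iV,\frac{i+1}V)$ for $i\in\{0,\dots,V-1\}$, and let
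\[
\varepsilon=\tfrac1{20}\min\bigl\{1,\sqrt{V/M}\bigr\}.
\]
For $\beta\in\{0,1\}^V$ let $\bar\beta=(1-\beta_i)_i$ and
\[
\cE_\beta=\tfrac12+(a+\varepsilon)S_\beta+aS_{\bar\beta}.
\]
These functions are Lipschitz continuous and take values in $[\frac14,\frac34]$, as $2a+\varepsilon\le\frac14$. Each of them satisfies (i) with $g=\frac12+(a+\varepsilon)S_\beta$. For $x\in U$ with $x_1\in I_i$ we have
\begin{equation}\label{eq:target}
\cE_\beta(x)=\tfrac12+as_F(x_1)+as_F(x_2)+\varepsilon s_F(x_{1+\beta_i}).
\end{equation}
Let $\mathbb Q_\beta$ be the joint law of the seed and the samples described in (ii) for $\cE=\cE_\beta$, and let $\E_\beta$ be its expectation. We show that the inequality in (ii) holds on average over $\beta$.

First, we compare the laws for two vectors $\beta,\beta'$ which differ only in coordinate $i$. By~\eqref{eq:target}, on $U$ the difference $|\cE_\beta-\cE_{\beta'}|$ is at most $2\varepsilon$ if $x_1\in I_i$ and vanishes otherwise. Outside $U$ it is at most $\frac12$. The Kullback--Leibler divergence between Bernoulli laws with means $p,p'\in[\frac14,\frac34]$ is at most $(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$. Therefore
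\[
\mathrm{KL}(\mathbb Q_\beta\,\|\,\mathbb Q_{\beta'})\le\frac{16M}3\Bigl(\frac{4\varepsilon^2}V+\frac{5\delta}4\Bigr)\le\frac12.
\]
By Pinsker's inequality the total variation distance is at most $\frac12$. Hence the measure $\min\{\mathbb Q_\beta,\mathbb Q_{\beta'}\}$ has mass at least $\frac12$.

Second, we split the error over the strips. Apply Proposition~\ref{prop:two} with $w=\lfloor4W/3\rfloor$, and note that~\eqref{eq:numbers} gives $V\zeta\le\delta$. The random variables
\[
e_{i,b}=\ell_{I_i}(\Phi,1+b)-\frac{a^2}V+\zeta,\qquad i\in\{0,\dots,V-1\},\quad b\in\{0,1\},
\]
are functions of the samples and the seed only. They are non-negative and satisfy $e_{i,0}+e_{i,1}\ge(2a\varepsilon+\varepsilon^2)/V$. For $\beta,\beta'$ as above it follows that
\[
\E_\beta[e_{i,\beta_i}]+\E_{\beta'}[e_{i,\beta'_i}]\ge\int(e_{i,0}+e_{i,1})\ud\min\{\mathbb Q_\beta,\mathbb Q_{\beta'}\}\ge\frac{2a\varepsilon+\varepsilon^2}{2V}.
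\]
Summing over the $2^{V-1}$ such pairs and over $i$ yields
\begin{equation}\label{eq:assouad}
2^{-V}\sum_\beta\sum_{i=0}^{V-1}\E_\beta[e_{i,\beta_i}]\ge\frac{2a\varepsilon+\varepsilon^2}4.
\end{equation}

Third, the integrand in~\eqref{eq:loss} is at most one, and the complement of $U$ has measure at most $5\delta$. So~\eqref{eq:target} implies that
\[
\int_{[0,1]^d}|\Phi-\cE_\beta|^2\ud x\ge\sum_{i=0}^{V-1}\ell_{I_i}(\Phi,1+\beta_i)-5\delta\ge a^2-6\delta+\sum_{i=0}^{V-1}e_{i,\beta_i}.
\]
We have $6\delta\le1/(3200M)\le\varepsilon^2/8$. By~\eqref{eq:assouad} there is thus a vector $\beta$ with
\[
\E_\beta\Bigl[\int_{[0,1]^d}|\Phi-\cE_\beta|^2\ud x\Bigr]\ge a^2+\frac{a\varepsilon}2+\frac{\varepsilon^2}8\ge\Bigl(a+\frac\varepsilon4\Bigr)^2.
\]
The first inequality in~\eqref{eq:numbers} shows that $\varepsilon/4\ge\Gamma$, which establishes (ii).
\end{proof}

\begin{corollary}\label{cor:oracle}
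Let $d,W,L,M,\Gamma$ be as in Theorem~\ref{thm:main}, let $B\in[4W,\infty]$, $\eta,R\in[0,\infty)$, and assume that an algorithm which uses $M$ samples and returns $\Phi\in\cN(W,L,B)$ satisfies
\begin{equation}\label{eq:oracle}
\E\Bigl[\int_{[0,1]^d}|\Phi-\cE|^2\ud x\Bigr]\le(1+\eta)\inf_{g\in\cN(W,L,B)}\ \sup_{x\in[0,1]^d}|g(x)-\cE(x)|^2+R
\end{equation}
whenever $X$ is uniformly distributed on $[0,1]^d$, $Y\in\{0,1\}$, and the regression function $\cE$ is Lipschitz continuous. Then $R\ge\Gamma/10$ if $\eta=0$, and $R\ge\min\{\Gamma/10,\Gamma^2/\eta\}$ if $\eta>0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $a$ be the largest number in $[0,\frac1{10}]$ with $\eta a\le\Gamma$. Theorem~\ref{thm:main} gives $R\ge(a+\Gamma)^2-(1+\eta)a^2\ge2a\Gamma-\eta a^2\ge a\Gamma$.
\end{proof}

Corollary~\ref{cor:oracle} applies to gradient descent and to stochastic gradient descent on the $M$ samples, for any number $K$ of random initialisations. The last summand in~\eqref{eq:JW} does not depend on the law of $(X,Y)$ and tends to zero as $K\to\infty$. Under the assumptions of the corollary, the second summand in~\eqref{eq:JW} therefore cannot be replaced by any function of $(d,W,L,B,M)$ which is smaller than $\Gamma/10$. The case $\eta>0$ shows that the factor $1/\eta$, familiar from oracle inequalities with leading constant $1+\eta$, is necessary for these DNNs when $10\Gamma\le\eta$.

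\begin{remark}\label{rem:B}
In \cite[Corollary~4.15 and Proposition~6.3]{JW} the inputs may lie in any set $D\subseteq[-b,b]^d$, and the second summand in~\eqref{eq:JW} then contains $(Mb)^{1/L}$ in place of $M^{1/L}$. In this generality the lower bound also holds for $B=1$. Let $W,L,M$ be as in Theorem~\ref{thm:main}, let $3\le d\le W$, $b=(4W)^L$, and
\[
D=\{b(x_1,x_2,1,0,\dots,0)\colon(x_1,x_2)\in[0,1]^2\}.
\]
Feed the circuit from Proposition~\ref{prop:switch} with the coordinates $(b,bx_1,bx_2)$ and divide the weights of its first layer by $b$. All products along paths then have modulus at most one, so Lemma~\ref{lem:rescale} applies with $B=1$. Conversely, the restriction of any DNN to $D$ is a DNN of the same width and depth in $(x_1,x_2)$. The proof of Theorem~\ref{thm:main} in dimension two thus gives the lower bound $(a+\Gamma)^2$ on $D$. Since $(Mb)^{1/L}\le4eW$, the generalisation term of~\cite{JW} is again of order $LW\sqrt{\ln(W)/M}$.
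\end{remark}

\subsection{Upper bounds for random initialisation and for wider DNNs}\label{sec:upper}

The next result covers the algorithm of~\cite{JW} for constant widths, since that algorithm includes the initial values among the candidates for selection.

\begin{corollary}\label{cor:SGD}
Let $d,W,L,M,B,H,\cE,\cR,\|\cdot\|$ be as in Proposition~\ref{prop:upper}, let $c\in[1,B]$, $K\in\N$, let $\Theta_1,\dots,\Theta_K$ be independent and uniformly distributed on $[-c,c]^\fd$, and let $\Theta$ be a random variable in $[-B,B]^\fd$ with $\cR(\Theta)\le\min_k\cR(\Theta_k)$. Then
\begin{align*}
\bigl(\E[\|\sN_\Theta-\cE\|^2]\bigr)^{1/2}\le\inf_{\vartheta\in[-c,c]^\fd}\|\sN_\vartheta-\cE\|
&+\frac{5L(W+1)\sqrt{\ln(2M^{1/L}(W+1)B)}}{\sqrt M}\\
&+\frac{2\sqrt{L(W+1)^Lc^L}}{K^{1/(2L(W+1)^2)}}.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:SGD}]
By \cite[Corollary~5.8]{JW}, every $\vartheta\in[-c,c]^\fd$ satisfies
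\[
\E\bigl[\min\nolimits_k|\cR(\Theta_k)-\cR(\vartheta)|\bigr]\le4L(W+1)^Lc^LK^{-1/(L(W+1)^2)}.
\]
Apply Proposition~\ref{prop:upper} with the right hand side as $\Delta$ and take the infimum over $\vartheta$.
\end{proof}

For item (iii) of Theorem~\ref{thm:intro} we use the following result of Audibert~\cite{Aud} on the empirical star algorithm.

\begin{proposition}[Audibert]\label{prop:star}
There exists $C_1\in(0,\infty)$ such that the following holds. Let $d,M,N\in\N$ and let $g_1,\dots,g_N\colon[0,1]^d\to[0,1]$ be measurable. Then there exists an estimator $\Phi$ based on $M$ independent samples, whose values are convex combinations of two of the functions $g_1,\dots,g_N$, such that for every law $P$ on $[0,1]^d\times[0,1]$ with regression function $\cE_P$ it holds that
\[
\E\Bigl[\int|\Phi-\cE_P|^2\ud P_X\Bigr]\le\min_k\int|g_k-\cE_P|^2\ud P_X+\frac{C_1\ln(2N)}M.
\]
\end{proposition}

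\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Choose $C\ge C_0$. Item (i) follows from Theorem~\ref{thm:main}, the inclusion $\cN(W,L,4W)\subseteq\cN(W,L,B)$, and the padding described in Section~\ref{sec:DNN}.

Since $M^{1/L}\le e$ and $B\ge4W\ge4000$, the number $H$ in~\eqref{eq:H} satisfies $4\le H\le12L^2W^2\ln B$. Let $\mathcal C$ be as in Lemma~\ref{lem:net}, and let $\Theta$ be the first minimiser of the empirical risk $\cR$ in a fixed enumeration of $\mathcal C$. Then $\cR(\Theta)\le\cR(\vartheta)+2/M$ for every $\vartheta\in[-B,B]^\fd$. Proposition~\ref{prop:upper} hence gives $\Err(W,L,B)\le a+6\sqrt{H/M}$, which implies (ii).

Finally, apply Proposition~\ref{prop:star} to the functions $\sN_\theta$, $\theta\in\mathcal C$. For $P\in\mathcal P$ the minimum appearing there is at most $(a+1/M)^2\le a^2+2/M$. The mean squared error is thus at most $a^2+(2+C_1(H+1))/M$. A convex combination of two functions in $\cN(W,L,B)$ belongs to $\cN(2W,L+1,\infty)$: one places the two DNNs side by side and uses $\clip(z)=z_+-(z-1)_+$ in the additional layer. After enlarging $C$, this proves (iii).
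\end{proof}

\end{document}
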